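# SHARP BOUNDS ON THE SURROGATE GAP OF PACKING PROGRAMS

Claude

*Autonomous unpublished manuscript*

Greenberg and Pierskalla showed that the duality gap does not grow as one passes from the Lagrangian to one, two, …, $m$ surrogate constraints. This paper determines how large the gap can be at each level for packing programs. These have a subadditive objective, $m$ nonnegative superadditive constraints, and activities that can be dropped and that each fit alone. With $k$ surrogate constraints, the worst ratio of bound to optimum is exactly $m-k+\lceil m/k\rceil$, whether or not the surrogates may share constraints. For separable packing programs and disjoint surrogates, the worst ratio is found exactly when $k\ge 2\lceil m/k\rceil$, and to within an additive 5 for every $k$.

---

THE PROGRAM studied here has $m$ resources, each scaled so that one unit is available:

$$P:\quad v=\sup\{f(x): g(x)\le \mathbf 1,\ x\in X\}.$$

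We assume $0<v<\infty$. We write $\mathbf 1$ for the vector of ones, $\mathbf 1_D$ for the indicator of a set $D$, $e_i$ for a unit vector, and $|y|$ for the sum of the coordinates of $y$.

The generalized-Lagrange-multiplier (GLM) method of EVERETT<sup>[7]</sup> gives the upper bound

$$v_0=\inf_{u\ge0}\ \sup_{x\in X}\ \{f(x)-u\cdot(g(x)-\mathbf 1)\}.$$

The surrogate method, which goes back to GLOVER,<sup>[8]</sup> keeps the objective and averages the constraints. For $1\le k\le m$, a *multiplier matrix* is a nonnegative $k\times m$ matrix $\Lambda$ whose rows sum to one. It defines the problem

$$S(\Lambda):\quad F(\Lambda)=\sup\{f(x):\Lambda g(x)\le\mathbf 1,\ x\in X\}.$$

Let $v_k$ be the infimum of $F(\Lambda)$ over the multiplier matrices whose $k$ rows have disjoint supports. This is the best bound in the class $S_k$ of GREENBERG AND PIERSKALLA.<sup>[10]</sup> Their comparison theorem (Theorems 4 and 4′ there) gives

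$$v=v_m\le v_{m-1}\le\dots\le v_1\le v_0. \tag{1}$$

Glover<sup>[9]</sup> later allowed the supports to overlap. We denote the infimum over all $k$-row multiplier matrices by $w_k$, so that $v\le w_k\le v_k$.

The chain (1) does not say how much is gained at any step. Glover<sup>[9]</sup> and KARWAN AND RARDIN<sup>[12]</sup> studied when $v_1<v_0$. The search for several multipliers was examined in reference 13, and MÜLLER *et al.*<sup>[14]</sup> gave a convergent algorithm for $w_k$. CRAMA AND MAZZOLA<sup>[6]</sup> limited the amount by which one surrogate can improve on the linear relaxation of a multidimensional knapsack problem.

The closest guarantees relative to $v$ are inherited from the Lagrangian. For linear packing problems in which each item fits alone, $v_0\le(m+1)v$; see CAPRARA *et al.*<sup>[4]</sup> and Proposition 6 of BODUR *et al.*<sup>[3]</sup> The estimates of AUBIN AND EKELAND<sup>[1]</sup> and UDELL AND BOYD<sup>[15]</sup> for separable programs also concern $v_0$. None of these improves as $k$ increases, and we know of no earlier worst-case bound on $v_k/v$ for packing programs that does.

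We supply such a bound, with the best constant. Write $x=(x_1,\dots,x_n)$, where each *activity* $x_j$ is a scalar or a vector, discrete or continuous. Let $x_J$ be $x$ with the activities outside $J$ set to zero. We call $P$ a *packing program* if, for all $x\in X$ and all disjoint $J,J'\subseteq\{1,\dots,n\}$:

- (P1) $x_J\in X$;
- (P2) $f(x_{J\cup J'})\le f(x_J)+f(x_{J'})$;
- (P3) $g(x)\ge0$ and $g(x_{J\cup J'})\ge g(x_J)+g(x_{J'})$;
- (P4) $g(x_{\{j\}})\le\mathbf 1$ for every $j$.

Condition (P2) admits linear and nonnegative submodular objectives. Condition (P3) admits polynomial constraints in nonnegative variables, with nonnegative coefficients and no constant term. No convexity or continuity is required.

Throughout, put

$$s=\lceil m/k\rceil,\qquad R(m,k)=m-k+s.$$

Our main result is that every packing program satisfies

$$v\le w_k\le v_k\le R(m,k)\,v,$$

and that one program has $w_k=v_k=R(m,k)\,v$ for all $k$ at once. The best constant for $v_0$ is $2m+1$. We then treat separable packing programs, which include the multidimensional knapsack problem. There the factor $m+1$ is lowered whenever $k\ge s$ or $k\ge8$.

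Some restriction on $P$ is unavoidable. Let $m\ge2$, and let $X$ allow at most one of $m+1$ items to be chosen. One item has value 1 and uses no resource. The $j$th of the others has a large value $L$ and uses $m/(m-1)$ units of resource $j$ only. A row of $\Lambda$ has at most one entry above $(m-1)/m$. If $k<m$, some column therefore has no such entry, so $w_k=L$ while $v=1$. This example violates only (P4).

## THE BASIC BOUND

WE FIRST show that a point satisfying suitable surrogate constraints can be cut into a few points feasible in $P$. The tool is the following theorem of COCKAYNE AND LORIMER.<sup>[5]</sup>

*Let $\nu_1,\dots,\nu_m$ be nonnegative integers. Suppose the edges of the complete graph on $p$ vertices are colored with $1,\dots,m$ so that, for each $i$, there are no $\nu_i+1$ pairwise disjoint edges of color $i$. Then $p\le1+\sum_i\nu_i+\max_i\nu_i$.*

**LEMMA 1.** *Let $P$ be a packing program, let $x\in X$, and let $\nu_i$ be the number of positive integers less than $g_i(x)$. Then $\{1,\dots,n\}$ has a partition $J_1,\dots,J_p$ such that each $x_{J_a}$ is feasible in $P$ and*

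$$p\le1+\sum_i\nu_i+\max_i\nu_i.$$

The idea of applying the Cockayne–Lorimer theorem to the classes of a partition is due to Király (Remark 3 of reference 2). It was used for hypergraphs in reference 11.

*Proof.* Begin with the partition into singletons, whose parts are feasible by (P1) and (P4). As long as two parts have a feasible union, merge them. When this stops, each pair $\{a,b\}$ of parts can be given a color $i$ such that $g_i(x_{J_a\cup J_b})>1$. If $\nu_i+1$ disjoint pairs had color $i$, then (P3) would give $g_i(x)>\nu_i+1$, contrary to the definition of $\nu_i$. The quoted theorem now applies. ∎

**THEOREM 1.** *Let $P$ be a packing program. Divide its constraints into $k$ nonempty classes of size at most $s$, and let $\Lambda$ use equal weights within each class. Then*

$$v_k\le F(\Lambda)\le R(m,k)\,v.$$

*Proof.* Let $x$ be feasible in $S(\Lambda)$, and let $G$ be a class with $m_G$ members. If some $\nu_i$ with $i\in G$ is positive, then

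$$\sum_{i\in G}\nu_i<\sum_{i\in G}g_i(x)\le m_G.$$

Hence $\sum_{i\in G}\nu_i\le m_G-1$, and this also holds if all these $\nu_i$ vanish. It follows that $\sum_i\nu_i\le m-k$ and $\max_i\nu_i\le s-1$. Lemma 1 cuts $x$ into at most $m-k+s$ feasible points, and (P2) gives $f(x)\le R(m,k)\,v$. ∎

The proof is constructive. From a solution of $S(\Lambda)$, at most $n-1$ merges produce a feasible point of value at least $F(\Lambda)/R(m,k)$.

No search for multipliers was made in Theorem 1. We show next that, in the worst case, no search would help. Put

$$\gamma=1/(2m^2).$$

The following lemma is stated in the generality needed later.

**LEMMA 2.** *Let $Q$ be a set of $q<k$ rows of a multiplier matrix $\Lambda$, possibly empty. Let $C$ be the set of columns in which all rows of $Q$ vanish. There are a vector $z\ge0$ and a set $E$ of at most $k-q$ columns such that:*

*(a) $\Lambda_rz\le1-\gamma$ for each row $r\notin Q$, and $z_j\le1$ for $j\notin C$;*

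*(b) $(1-\gamma)m\le|z|\le m$;*

*(c) $z_j=0$ for $j\in C\setminus E$, and $z_j\in\{0,1\}$ for $j\notin C\cup E$.*

*Proof.* If column $i$ of $\Lambda$ is zero, take $z=me_i$ and $E=\{i\}$. Otherwise the vectors $z\ge0$ satisfying (a) form a polytope, which contains $(1-\gamma)\mathbf 1$. Choose a vertex maximizing $|z|$. Apart from bounds on single variables there are only $k-q$ constraints, so at most $k-q$ coordinates are not at a bound. This gives (c).

If $|z|>m$, decrease coordinates in $C$ until $|z|=m$. This is possible because the other coordinates sum to at most $m$, and it preserves (a) and (c). ∎

In all the examples below, $x$ is a set of items, $f(x)$ is their number, and $g(x)$ is the sum of their size vectors. Items of size 1 in one coordinate and of small positive size in the others are a familiar device in vector packing.

**THEOREM 2.** *For each $m$ there is a packing program, with $X$ a set of 0-1 vectors and with $f$ and $g$ linear, such that $v=1$ and $w_k=v_k=R(m,k)$ for $k=1,\dots,m$.*

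*Proof.* Put $\theta=\gamma/(2m)$. For each coordinate $j$, create $m$ *full* items and $2m$ *half* items with *home* $j$. At its home a full item has size 1 and a half item has size $\frac12+\theta$. All other sizes are $\theta$. Let $X$ consist of the sets whose half items all have the same home. Conditions (P1)–(P4) hold. Any two items in a member of $X$ overload a resource, so $v=1$.

Given any $k$-row multiplier matrix $\Lambda$, apply Lemma 2 with $Q$ empty. The vector $z$ has at most $k$ positive coordinates, and the largest, $z_i$, is at least $(1-\gamma)m/k$. Choose $\lfloor2z_i\rfloor$ half items with home $i$, and $\lfloor z_j\rfloor$ full items with home $j$ for each $j\ne i$.

At most $2m$ items are chosen, so their total size is at most $z+\gamma\mathbf 1$. They are therefore feasible in $S(\Lambda)$. Their number is strictly greater than

$$|z|+z_i-k\ \ge\ (1-\gamma)\Big(m+\frac mk\Big)-k\ \ge\ m-k+\frac mk-\frac1m\ \ge\ R(m,k)-1,$$

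where the last step uses $m/k\ge s-1+1/k$. Thus $w_k\ge R(m,k)$, and Theorem 1 gives equality. ∎

For comparison, we find the corresponding constant for GLM.

**THEOREM 3.** *Every packing program has $v_0\le(2m+1)v$, and no smaller constant is valid.*

*Proof.* Lemma 1 and (P2) give $f(x)\le(1+2|g(x)|)v$ for all $x\in X$. The multiplier $u=2v\mathbf 1$ yields the bound.

For sharpness, fix $0<\delta<1$ and an integer $L\ge2m$, and put $\theta=\delta/(4m+2)$. With this $\theta$, create $L$ half items for each home and one extra item of size $\theta\mathbf 1$. Let $X$ consist of the sets of half items with a common home, together with the extra item alone. This is a packing program with $v=1$.

Choose each of the $m$ complete sets of $L$ half items with probability $(2-\delta)/L$, and otherwise choose the extra item. The expected use of each resource is at most $1-\delta/2+(2m+1)\theta=1$. Averaging the Lagrangian over this distribution shows that $v_0$ is at least the expected value of $f$. Hence $v_0\ge m(2-\delta)+1-2m/L$. Let $\delta\to0$ and $L\to\infty$. ∎

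Since $R(m,1)=2m-1$ and $R(m,k+1)\le R(m,k)-1$, every step of (1) lowers the worst-case ratio for packing programs by at least one.

## SOME PROPERTIES OF SEPARABLE PROGRAMS

THE EXAMPLE of Theorem 2 uses $X$ to forbid certain combinations of items. We now ask what happens when activities interact only through the resources. A packing program is *separable* if

$$X=X_1\times\dots\times X_n,\qquad f(x)=\sum_jf^j(x_j),\qquad g(x)=\sum_jg^j(x_j),$$

where $0\in X_j$, $f^j(0)=0$, $g^j(0)=0$, $f^j\ge0$, and $0\le g^j\le\mathbf 1$.

For small $k$ we can improve on Theorem 1 by keeping $k-1$ constraints intact and averaging all the others. The next lemma shows that, up to an additive constant, a constraint kept intact contributes only half as much to the ratio.

**LEMMA 3.** *Let $P$ be a separable packing program with $v=1$. Call $h$ of its constraints hard and the others soft. Let $\xi$ be a random point of $X$, with finitely many values, that always satisfies the hard constraints and has $\mathbb E\,g(\xi)\le\mathbf 1$. Then*

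$$\mathbb E f(\xi)\le m-h/2+4.$$

*Proof.* An *option* $a$ consists of an activity $j$ and a nonzero value $x_j$ taken by $\xi_j$. It has probability $p_a$, profit $c_a=f^j(x_j)\le1$, and size vector $A_a=g^j(x_j)$. The *mass* of a set of options is the sum of their probabilities.

Put $\omega_i=1$ for soft $i$ and $\omega_i=\frac12$ for hard $i$, and let $\varphi_a=\sum_i\omega_iA_{ai}$. Then $\sum_ap_a\varphi_a\le m-h/2$, so it suffices to prove

$$\sum_ap_a(c_a-\varphi_a)\le4. \tag{2}$$

Say that $a$ is *big* at $i$ if $A_{ai}>\frac12$. We divide the options into three families.

*(i) Options with $c_a\le\frac12$.* Consider the polytope of weights $\pi\ge0$ on this family such that $\sum_a\pi_aA_a\le\mathbf 1$ and each activity has total weight at most one. It contains the restriction of $p$. Let $\pi$ be a vertex maximizing $\sum_a\pi_a(c_a-|A_a|/2)$, and suppose that $\tau$ resource constraints are tight there.

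By a standard argument, at most $\tau$ activities have a fractional weight. Indeed, each such activity provides a direction, supported on its own options, along which one can move both ways while respecting nonnegativity and its total weight. More than $\tau$ such directions would have a nonzero combination preserving the tight resources, which is impossible at a vertex.

The activities without fractional weights describe a feasible point, of profit at most 1. Each other activity contributes profit at most $\frac12$. Also $\sum_a\pi_a|A_a|\ge\tau$. The maximum is therefore at most $1+\tau/2-\tau/2=1$. As $\varphi_a\ge|A_a|/2$, this family contributes at most 1 to (2).

*(ii) Options with $c_a>\frac12$ that are big at no soft coordinate.* Two of these occurring in the same value of $\xi$ would together satisfy all hard and all soft constraints, with profit above 1. Thus the family has mass at most 1 and contributes at most 1.

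*(iii) Options with $c_a>\frac12$ that are big at a soft coordinate.* Discard those with $\varphi_a\ge1$, whose terms in (2) are nonpositive. All sums below run over the remaining options of this family. Each is big at exactly one soft coordinate and at most one hard coordinate. Let $B(a)$ be its set of big coordinates, and put

$$\Delta_a=1-\sum_{i\in B(a)}\omega_iA_{ai},\qquad \kappa_a=\sum_{i\notin B(a)}\omega_iA_{ai}.$$

Then $0<\Delta_a<\frac12$ and $c_a-\varphi_a\le\Delta_a-\kappa_a$. Moreover,

$$\Delta_a\le\omega_i(1-A_{ai})\qquad\text{for } i\in B(a). \tag{3}$$

This is immediate for soft $i$. For hard $i$ it holds because the big soft coordinate exceeds $\frac12$.

The options big at a given coordinate have mass at most 2, since $\mathbb E\,g(\xi)\le\mathbf 1$. At a hard coordinate their mass is at most 1, since no two occur together. Call two options *related* if they belong to the same activity or share a big coordinate. The options related to a given one, itself included, have mass at most $1+2+1=4$.

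Let $a$ and $b$ be unrelated. They belong to different activities and $c_a+c_b>1$, so $A_{ai}+A_{bi}>1$ for some $i$. Exactly one of the two is big at $i$. If it is $a$, say that $a$ *blocks* $b$ at $i$. In that case $i\notin B(b)$, and $\Delta_a\le\omega_iA_{bi}$ by (3). Hence, for each $b$,

$$\sum_{a\text{ blocks }b}p_a\Delta_a\le\sum_{i\notin B(b)}2\omega_iA_{bi}=2\kappa_b.$$

Multiply by $p_b$ and sum over $b$. Writing $M(u)$ for the mass of the options with $\Delta_a>u$, we obtain

$$2\sum_bp_b\kappa_b\ \ge\sum_{\{a,b\}\text{ unrelated}}p_ap_b\min(\Delta_a,\Delta_b)\ \ge\int_0^{1/2}\frac{M(u)\,(M(u)-4)}2\,du.$$

Since $\sum_ap_a\Delta_a=\int_0^{1/2}M(u)\,du$, it follows that

$$\sum_ap_a(\Delta_a-\kappa_a)\le\int_0^{1/2}\Big(2M(u)-\frac{M(u)^2}4\Big)du\le2,$$

because the integrand never exceeds 4. The three contributions together give (2). ∎

**THEOREM 4.** *Every separable packing program satisfies*

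$$w_k\le v_k\le\Big(m-k+\min\Big\{s,\ \frac{k+9}2\Big\}\Big)v.$$

*Proof.* Scale $f$ so that $v=1$. By Theorem 1, we need only show that $v_k\le T_0$, where $T_0=m-(k-1)/2+4$.

Make the first $k-1$ constraints hard, and fix $T>T_0$. Let $Y$ be the set of soft parts of $g(x)$, taken over the points $x\in X$ that satisfy the hard constraints and have $f(x)>T$.

The convex hull of $Y$ contains no point $y\le(T/T_0)\mathbf 1$. Otherwise we could draw from the corresponding mixture with probability $T_0/T$, and take $x=0$ with the remaining probability. The expected profit would exceed $T_0$, contrary to Lemma 3.

By separation there is a vector $\mu\ge0$, with $|\mu|=1$, such that $\mu\cdot y\ge T/T_0>1$ for all $y\in Y$. (If $Y$ is empty, any such $\mu$ serves.) Let $\Lambda$ have the rows $e_1,\dots,e_{k-1}$, together with $\mu$ placed on the soft coordinates. These rows have disjoint supports, and $F(\Lambda)\le T$. Let $T$ decrease to $T_0$. ∎

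We now construct a 0-1 knapsack problem $K_m$ for which Theorem 4 is nearly attained. Every set of items belongs to $X$. The exclusions that $X$ imposed in Theorem 2 are produced instead by sizes on widely separated scales.

A *pattern* is a triple $(y,D,i)$. Here $y$ is a nonnegative integer $m$-vector with $|y|\le m$, $D$ is a subset of its support, and $i\notin D$ is a coordinate. Number the patterns $p=1,\dots,N$. Working downward from $\varepsilon_N=\frac14$, choose positive numbers such that

$$\theta_p=\frac{\gamma\varepsilon_p}{2m},\qquad \varepsilon_p<\theta_{p+1}\quad(p<N).$$

Put $\beta=\gamma\varepsilon_1/(2m^2)$. The items of $K_m$ are as follows.

- Pattern $p$ contributes $y_j$ items with home $j$, for each $j$. For each $j\in D$, one of these is *shaved*: it has size $1-\varepsilon_p$ at $j$, size $\frac12+\theta_p$ at $i$, and size $\theta_p$ elsewhere. All other items of the pattern have size 1 at home and $\theta_p$ elsewhere.
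- For each $j$ there is one *spare* item, of size 1 at its home $j$ and $\beta/m$ elsewhere.

Each item fits alone, but no two fit together. Since all sizes are positive, this needs checking only for two shaved items. If they come from the same pattern, they overload its coordinate $i$. If they come from patterns $p<p'$, they overload the home of the first, because $1-\varepsilon_p+\theta_{p'}>1$. Thus $v=1$.

**LEMMA 4.** *Let $\Lambda$ be a $k$-row multiplier matrix for $K_m$.*

*(i) If there are $\ell$ columns among which every row has an entry at least $\beta$, then $F(\Lambda)\ge m-\ell$. In particular, $F(\Lambda)\ge m-k$.*

*(ii) Let $t\ge1$ be an integer with $q=2t-1<k$. Suppose that some $q$ rows all vanish on a common set of more than $(t-1)(k-q)$ columns. Then some pattern has at least $m-k+t$ items, and their total size $U$ satisfies $\Lambda U\le(1-\beta m^2)\mathbf 1$.*

*Proof.* (i) Let $Z$ be the set of these columns. The spare items with homes outside $Z$ have total size at most $\mathbf 1-\mathbf 1_Z+\beta\mathbf 1$, so they are feasible in $S(\Lambda)$. The last assertion follows because every row has an entry at least $1/m\ge\beta$.

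(ii) Let $Q$ be the set of these rows, and take $C$, $z$ and $E$ from Lemma 2. By (a) and (b),

$$\sum_{j\in C}z_j\ge\#C-\gamma m>(t-1)(k-q).$$

By (c), some $i\in C\cap E$ has $z_i>t-1$. Put $H=\min\{q,\lfloor2z_i\rfloor\}$, so that $H$ is $q$ or $q-1$. Obtain $y$ by rounding down each coordinate of $z-\frac H2e_i$.

Only coordinates in $E$ are changed by rounding. Each loses less than 1, and coordinate $i$ loses less than $\frac12$ if $H=q-1$. The total loss is thus less than $k-q-(q-H)/2$. Therefore

$$|y|-(q-H)>(1-\gamma)m-k+\frac q2\ \ge\ m-k+t-1. \tag{4}$$

For each $r\in Q$, choose a column $j(r)$ with $\Lambda_{r,j(r)}\ge1/m$. It lies outside $C$, so $j(r)\ne i$ and $y_{j(r)}\le1$. Let $D$ consist of those columns $j(r)$ for which $y_{j(r)}=1$. If $\#D>H$, which requires $H=q-1$, remove one column from $D$ and set that coordinate of $y$ to zero. Now $\#D\le H$, and (4) gives $|y|\ge m-k+t$. Also $|y|\le|z|\le m$, so $(y,D,i)$ is a pattern, say number $p$.

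Put

$$u=y+\tfrac12(\#D)\,e_i-\varepsilon_p\mathbf 1_D.$$

For $r\notin Q$, the inequality $u\le z$ gives $\Lambda_ru\le1-\gamma$. For $r\in Q$, we have $u_j\le1$ on the support of the row and $u_{j(r)}\le1-\varepsilon_p$, so $\Lambda_ru\le1-\varepsilon_p/m$. In both cases $\Lambda_ru\le1-\gamma\varepsilon_p$.

The pattern has at most $m$ items, so $U\le u+m\theta_p\mathbf 1$. Hence $\Lambda_rU\le1-\gamma\varepsilon_p/2\le1-\beta m^2$ for every $r$. ∎

**THEOREM 5.** *The knapsack problem $K_m$ has $v=1$ and, for $k=1,\dots,m$,*

$$v_k\ge m-k+\min\{s,\lfloor k/2\rfloor\}.$$

*Proof.* Let $t=\min\{s,\lfloor k/2\rfloor\}$. If $t=0$, use Lemma 4(i). Otherwise $q=2t-1<k$. If the rows of $\Lambda$ have disjoint supports, the $q$ smallest supports cover at most $qm/k$ columns. At least $(k-q)m/k>(t-1)(k-q)$ columns remain, and Lemma 4(ii) applies. ∎

Theorems 4 and 5 give the following.

**COROLLARY 5.1.** *Over separable packing programs with $m$ constraints, the supremum of $v_k/v$ is $R(m,k)$ when $k\ge2s$. For every $k$, it lies within 5 of the factor in Theorem 4. Both statements remain true for 0-1 knapsack problems with unit profits in which each item fits alone.*

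Thus, up to a bounded error, each additional disjoint surrogate lowers the worst ratio by one half until $k$ is near $\sqrt{2m}$. Beyond that point, knapsack problems are as bad as the worst packing programs.

## GENERALIZATION TO OVERLAPPING SURROGATES

THEOREM 2 covers overlapping rows, whereas Theorem 5 does not. One might hope that overlap reduces the ratio for knapsack problems to $m-k$ plus a constant. The same problem $K_m$ rules this out.

**THEOREM 6.** *For $k=1,\dots,m$, the problem $K_m$ satisfies*

$$w_k\ge m-k+\min\Big\{\Big\lceil\frac{3m}{4k}\Big\rceil,\ \Big\lfloor\frac k6\Big\rfloor\Big\}.$$

*If $k\ge2s^2$, it satisfies $w_k=R(m,k)$.*

*Proof.* For the first assertion let $t$ be the displayed minimum, and for the second let $t=s$. In view of Theorem 1, it suffices to prove $F(\Lambda)\ge m-k+t$ for every multiplier matrix $\Lambda$. By Lemma 4(i) we may assume $t\ge1$. Put $q=2t-1$. In both cases $2q\le k$.

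In each row of $\Lambda$, transfer all entries smaller than $\beta$ to a largest entry. This gives a multiplier matrix $\Lambda'$ with $\Lambda_{rj}\le\Lambda'_{rj}+\beta$. Moreover, $\Lambda'_{rj}>0$ implies $\Lambda_{rj}\ge\beta$.

Choose a maximal family of disjoint pairs of rows of $\Lambda'$ such that the two rows in each pair have intersecting supports. Suppose there are at least $t$ pairs. Select a common column for each of $t$ pairs, and one column from the support of each of the other $k-2t$ rows. At most $k-t$ columns are selected, so Lemma 4(i) gives $F(\Lambda)\ge m-k+t$.

Otherwise at least $k-2t+2$ rows are unpaired, and by maximality their supports are disjoint. Let $Q$ consist of the $q$ unpaired rows with the smallest supports. Let $C$ be the set of columns in which these rows of $\Lambda'$ all vanish. We claim that

$$\#C>(t-1)(k-q). \tag{5}$$

For the first assertion, $q\le k/3$ and the rows of $Q$ cover at most $qm/(k-q)$ columns. Hence

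$$\frac{\#C}{k-q}\ge\frac{m(k-2q)}{(k-q)^2}=\frac mk\Big(1-\frac{q^2}{(k-q)^2}\Big)\ge\frac{3m}{4k}>t-1.$$

For the second assertion, recall that $m>k(t-1)$. If every row of $Q$ has at most $t-1$ positive entries, then $\#C\ge m-q(t-1)$, and (5) follows. If not, every unpaired row outside $Q$ has at least $t$ positive entries, all in $C$. Then

$$\#C\ge t(k-q-2t+2)=(t-1)(k-q)+(k-2t^2+1),$$

and (5) follows from $k\ge2t^2$.

By (5), Lemma 4(ii) applies to $\Lambda'$. Its pattern has at most $m$ items, so $|U|\le m^2$. Therefore $\Lambda U\le\Lambda'U+\beta m^2\mathbf 1\le\mathbf 1$, and $F(\Lambda)\ge m-k+t$. ∎

For $k\ge6$, Theorems 4 and 6 show that the worst value of $w_k/v$ over separable packing programs exceeds $m-k$ by a quantity of order $\min\{k,m/k\}$. The excess is of order $\sqrt m$ when $k$ is near $\sqrt m$.

## SUMMARY AND CONCLUSIONS

FOR PACKING programs, every level of the Greenberg–Pierskalla chain (1) now has a best possible guarantee relative to the optimum. Equal weights on a balanced partition achieve the guarantee at each surrogate level. Table I collects the results.

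**TABLE I. Worst ratio of bound to optimum** ($s=\lceil m/k\rceil$)

| Bound | Packing programs | Separable packing programs |
|---|---|---|
| GLM, $v_0$ | $2m+1$ | at most $m+1$ (known) |
| $k$ disjoint surrogates, $v_k$ | $m-k+s$ | between $m-k+\min\{s,\lfloor k/2\rfloor\}$ and $m-k+\min\{s,(k+9)/2\}$; equal to $m-k+s$ if $k\ge2s$ |
| $k$ overlapping surrogates, $w_k$ | $m-k+s$ | $m-k+\Theta(\min\{k,s\})$ for $k\ge6$; equal to $m-k+s$ if $k\ge2s^2$ |

Two questions about separable packing programs remain open. One is the exact worst value of $v_k/v$ when $k<2s$. The other is whether overlap strictly improves the worst ratio for some $k<2s^2$.

## REFERENCES

1. J.-P. AUBIN AND I. EKELAND, "Estimates of the Duality Gap in Nonconvex Optimization," *Math. Opns. Res.* **1**, 225–245 (1976).
2. A. BIALOSTOCKI AND A. GYÁRFÁS, "Replacing the Host $K_n$ by $n$-Chromatic Graphs in Ramsey-Type Results," arXiv:1506.04495 (2015).
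3. M. BODUR, A. DEL PIA, S. S. DEY, M. MOLINARO, AND S. POKUTTA, "Aggregation-Based Cutting-Planes for Packing and Covering Integer Programs," *Math. Programming* **171**, 331–359 (2018); numbering as in arXiv:1606.08951.
4. A. CAPRARA, H. KELLERER, U. PFERSCHY, AND D. PISINGER, "Approximation Algorithms for Knapsack Problems with Cardinality Constraints," *European J. Opnl. Res.* **123**, 333–345 (2000).
5. E. J. COCKAYNE AND P. J. LORIMER, "The Ramsey Number for Stripes," *J. Austral. Math. Soc. Ser. A* **19**, 252–256 (1975).
6. Y. CRAMA AND J. B. MAZZOLA, "On the Strength of Relaxations of Multidimensional Knapsack Problems," *INFOR* **32**, 219–225 (1994).
7. H. EVERETT, III, "Generalized Lagrange Multiplier Method for Solving Problems of Optimum Allocation of Resources," *Opns. Res.* **11**, 399–417 (1963).
8. F. GLOVER, "A Multiphase-Dual Algorithm for the Zero-One Integer Programming Problem," *Opns. Res.* **13**, 879–919 (1965).
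9. F. GLOVER, "Surrogate Constraint Duality in Mathematical Programming," *Opns. Res.* **23**, 434–451 (1975).
10. H. J. GREENBERG AND W. P. PIERSKALLA, "Surrogate Mathematical Programming," *Opns. Res.* **18**, 924–939 (1970).
11. A. GYÁRFÁS, A. W. N. RIASANOVSKY, AND M. U. SHERMAN-BENNETT, "Chromatic Ramsey Number of Acyclic Hypergraphs," arXiv:1509.00551 (2015).
12. M. H. KARWAN AND R. L. RARDIN, "Some Relationships between Lagrangian and Surrogate Duality in Integer Programming," *Math. Programming* **17**, 320–334 (1979).
13. M. H. KARWAN AND R. L. RARDIN, "Searchability of the Composite and Multiple Surrogate Dual Functions," *Opns. Res.* **28**, 1251–1257 (1980).
14. B. MÜLLER, G. MUÑOZ, M. GASSE, A. GLEIXNER, A. LODI, AND F. SERRANO, "On Generalized Surrogate Duality in Mixed-Integer Nonlinear Programming," *Math. Programming* **192**, 89–118 (2022).
15. M. UDELL AND S. BOYD, "Bounding Duality Gap for Separable Problems with Linear Constraints," *Comput. Optim. Appl.* **64**, 355–378 (2016).
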